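# Provable Limits of Contrastive Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive continual learning fits each new task with a contrastive loss and protects earlier tasks by distilling similarities from the previous model. Wen et al. (2024) bounded its test loss and proposed adapting the distillation coefficient to tighten the bound. We determine how much any such tuning can guarantee. Suppose that one encoder is optimal for every task after the first, all past inputs are available, and every update is solved exactly. Even with coefficients and replay weights chosen in hindsight, the number of tasks that can be guaranteed is exactly two, for every stream length $T\ge3$. On one class-incremental instance, every run ends within $1/2$ of the chance-level loss $T\log 2$, while joint training beats chance by $\Omega(T)$. Unlimited capacity does not remove the failure. With all encoders allowed and balanced replay weights, we give streams on which no schedule beats an untrained orthonormal embedding by more than $T^{5/6}$, although $\Omega(T)$ is achievable. The cause is that distillation draws negatives across tasks. Drawing them within tasks repairs both examples.

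## 1 Introduction

A continual learner receives tasks one at a time and should end with a model that serves all of them. Contrastive continual learning (Cha et al., 2021) does this with two losses. A contrastive loss separates the classes of the current task. A distillation loss keeps the similarities among old samples close to their previous values.

Wen et al. (2024) bound the final test loss of this scheme by a weighted sum of its training losses. The bound depends on the distillation coefficients $\lambda_t$ and on the weights $k_{tj}$ of past tasks, and it motivates their adaptive algorithm CILA. It also contains factors of order $1.76^T$, whereas the test loss is $O(T)$. One might hope that a sharper analysis and a better schedule would give a guarantee close to joint training, at least when the tasks do not conflict.

We show that this is impossible. The obstacle appears in the first step of their proof. Their distillation loss draws anchors and negatives from the mixture of past tasks, and their Appendix B equates it with the mixture of the per-task distillation losses. These two losses differ, because only the first compares samples from different tasks. The difference can decide whether two tasks are retained or nearly all of them.

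We make three contributions. (1) We show that the worst-case number of retained tasks, under the best coefficients and weights, is exactly two. (2) For unrestricted encoders, we prove a cut inequality satisfied by every update. It yields streams on which every schedule obtains a vanishing fraction of the available improvement. (3) We show that task-wise distillation with $\lambda_t=1$ succeeds on the same instances, which isolates cross-task negatives as the cause.

## 2 Related Work

**Continual learning.** General lower bounds rest on limited memory or computation (Knoblauch et al., 2020; Chen et al., 2022). Evron et al. (2022) exhibit catastrophic forgetting on jointly realizable linear tasks, for a learner without replay or explicit regularization. Forgetting has also been proved under sample replay in linear regression (Mahdaviyeh et al., 2025) and under full replay of noisy data (Ding et al., 2026). On the positive side, well-chosen regularization is provably effective in linear models (Zhao et al., 2024; Levinstein et al., 2025; Karpel et al., 2026). We know of no earlier lower bound for relation distillation that holds with population losses, exact optimization and all schedules.

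**Contrastive learning.** The loss follows the latent-class model of Arora et al. (2019). Its optimum on balanced classes is a regular simplex (Awasthi et al., 2022). Our second construction hides a bipartition in a sparse graph, as streaming lower bounds for Max-Cut do (Kapralov et al., 2015). It needs no memory restriction. Its last step is the expander mixing argument (Alon and Chung, 1988).

**Knowledge distillation.** The closest earlier idea is due to Ahn et al. (2021). They observe empirically, for classifier logits, that distilling over all old classes together preserves a prediction bias that task-wise distillation avoids. Khan and Swaroop (2021) use the Bregman form of distillation to recover batch training in generalized linear models. Peng et al. (2026) prove upper bounds for output distillation in nonlinear regression. We use the Bregman viewpoint and the three-point identity of Chen and Teboulle (1993).

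## 3 Problem Setup

We use the population model of Wen et al. (2024). Task $t$ has a class distribution $\mu_t$, and an encoder $f$ maps inputs to unit vectors. A *triple from $\mu$* is obtained by drawing classes $c^+,c^-\sim\mu$ independently, then $x,x^+$ from $c^+$ and $x^-$ from $c^-$.

Throughout, each class consists of a single input. This only strengthens the negative results. An encoder is then described by its Gram matrix $K_{ab}=f(a)^\top f(b)$. An *encoder class* $\mathcal K$ is a compact convex set of Gram matrices, where convex combinations correspond to concatenations $(\sqrt\theta f,\sqrt{1-\theta}\,g)$. A *pair task* is uniform on two classes.

**Contrastive loss.** Let $\ell(v)=\log(1+e^{-v})$. The loss of task $t$ is the mean of $\ell(f(x)^\top(f(x^+)-f(x^-)))$ over triples from $\mu_t$. With $\phi(z)=\ell(1-z)$, it equals
$$L_t(K)=\sum_{a,b}\mu_t(a)\mu_t(b)\,\phi(K_{ab}).$$
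The test loss is $L_{\rm test}=\sum_{t=1}^TL_t$. Every encoder has $L_t\le\log2$, and a constant encoder attains this chance level.

**Distillation loss.** On a triple, an encoder defines the distribution $\operatorname{softmax}(f(x)^\top f(x^+),f(x)^\top f(x^-))$. The distillation loss is the mean cross-entropy between the teacher's distribution and the student's. Put
$$\psi=\phi',\qquad B(z,z')=\phi(z)-\phi(z')-\psi(z')(z-z').$$
If the anchor–negative similarity is $z$ for the student and $z'$ for the teacher, the cross-entropy is $\phi(z)-\psi(z')(z-1)$. So, up to a term that depends only on the teacher $K'$, distillation on triples from $\mu$ equals
$$B_\mu(K,K')=\sum_{a,b}\mu(a)\mu(b)\,B(K_{ab},K'_{ab}).$$
On $[-1,1]$ we have
$$\tfrac1{10}\le\psi\le\tfrac12,\qquad \tfrac1{10}\le\phi''\le\tfrac14,\qquad \tfrac1{20}(z-z')^2\le B(z,z')\le\tfrac18(z-z')^2. \tag{1}$$
Expanding the definition gives the three-point identity
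$$(\psi(z)-\psi(z'))(y-z)=B(y,z')-B(y,z)-B(z,z'). \tag{2}$$

Fix coefficients $\lambda_t>0$ and weights $k_{tj}>0$ with $\sum_{j<t}k_{tj}=1$. Let $w_t=\sum_{j<t}k_{tj}\mu_j$. A *run* is any sequence with $K_1\in\arg\min_{\mathcal K}L_1$ and
$$K_t\in\arg\min_{K\in\mathcal K}\ L_t(K)+\lambda_tB_{w_t}(K,K_{t-1}),\qquad t\ge2. \tag{3}$$
An adaptive rule produces some sequence of coefficients and weights. A statement about all such sequences therefore covers all adaptive rules.

We call a class $\mathcal K$ with $T$ pair tasks a *compatible instance* if some $K^*\in\mathcal K$ minimizes each of $L_2,\dots,L_T$, with values below $\log 2$. The first task must be exempt in a result about all runs: if $K^*$ also minimized $L_1$, then $K_t\equiv K^*$ would be a run. The number of tasks *retained* by $K$ is
$$\operatorname{Ret}(K)=\sum_{t=2}^T\frac{\log2-L_t(K)}{\log2-L_t(K^*)}.$$
Each term lies in $[0,1]$. It is $0$ at chance and $1$ at the optimum, so $\operatorname{Ret}(K^*)=T-1$.

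## 4 Theoretical Analysis

Expanding the mixture in (3) gives
$$B_{w_t}(K,K')=\sum_{j<t}k_{tj}^2B_{\mu_j}(K,K')+\sum_{i\ne j}k_{ti}k_{tj}\sum_{a,b}\mu_i(a)\mu_j(b)B(K_{ab},K'_{ab}). \tag{4}$$
The first sum protects the similarities that are tested. When tasks have disjoint classes, the second protects similarities that are never tested. We build an instance in which the second sum blocks every move toward the common solution.

Task $t$ is a pair task on two new classes $t^+,t^-$. Let
$$\mathcal S=\Big\{s\in[0,1]^{\{2,\dots,T\}}:\ \sum_is_i\le2\Big\}.$$
Define symmetric matrices $G^s$, for $s\in\mathcal S$, and $G^*$ with unit diagonal and the following other entries.

| Entry | $G^s$ | $G^*$ |
|---|---|---|
| $(i^+,i^-)$, $i\ge2$ | $1-s_i/2$ | $1/2$ |
| between distinct tasks $i,j\ge2$ | $(1-s_i-s_j)/4$ | $3/4$ |
| $(1^+,1^-)$ | $0$ | $1$ |
| between task $1$ and another task | $0$ | $0$ |

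For $\delta\in(0,1]$, put $K^s=(1-\delta)J+\delta G^s$ and $K^*=(1-\delta)J+\delta G^*$, where $J$ is the all-ones matrix. Let $\mathcal K_\delta$ be the convex hull of $K^*$ and $\mathcal F=\{K^s:s\in\mathcal S\}$. An encoder in $\mathcal F$ has a budget of two tasks, while $K^*$ solves tasks $2,\dots,T$ together. The following lemma says that the learner never leaves $\mathcal F$.

**Lemma 1.** *The class $\mathcal K_\delta$ and these tasks form a compatible instance. For every $t\ge 2$, every $\lambda_t$ and all weights $k_{tj}$, if $K_{t-1}\in\mathcal F$, then every minimizer in (3) lies in $\mathcal F$.*

The mechanism is as follows. Forgetting task $i$ inside $\mathcal F$ raises its similarity to the other old tasks. Moving toward $K^*$ would repair task $i$, but it would raise those similarities further. By (4), the repair has weight $k_{ti}^2$ and the penalty has weights $k_{ti}k_{tj}$. The penalty prevails except for the heaviest task being forgotten, and that task fits in the budget together with the current one. Appendix A gives the proof.

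**Theorem 1.** *Let $T\ge3$.*

*(1) Upper bound. On $\mathcal K_\delta$, every run, with any coefficients and weights, satisfies*
$$\operatorname{Ret}(K_T)\le\frac{2}{1-\delta/8}.$$
*For $\delta=1$, moreover,*
$$L_{\rm test}(K_T)\ge T\log2-\tfrac12,\qquad L_{\rm test}(K^*)\le T\log2-\tfrac7{64}(T-1).$$

*(2) Lower bound. On every compatible instance and for every $\varepsilon>0$, there are coefficients and weights for which every run satisfies $\operatorname{Ret}(K_T)\ge2-\varepsilon$.*

*Consequently, however ties are broken,*
$$\inf_{\text{compatible instances}}\ \sup_{(\lambda_t),(k_{tj})}\ \operatorname{Ret}(K_T)=2.$$

The proof is in Appendix B. The theorem limits every possible sharpening of Theorems 1 and 2 of Wen et al. On $\mathcal K_1$, any valid upper bound on the test loss is within $1/2$ of the trivial bound $T\log2$, or above it. This holds under their threshold rule, under the loss-ratio rule of CILA, and under any other rule.

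## 5 Further Discussion on Capacity and Negatives

### 5.1 Unrestricted encoders

Theorem 1 uses a class designed for the purpose. We now let $\mathcal K$ contain *all* Gram matrices of unit vectors, and we allow classes to recur across tasks. Define the energy of a similarity by $h(z)=B(0,z)$, so that $z^2/20\le h(z)\le z^2/8$.

**Lemma 2.** *Let all encoders be allowed. Let $A$ be a set of classes that contains either all or none of the classes of task $t\ge2$. For any coefficient and weights,*
$$\sum_{a\in A,\,b\notin A}w_t(a)w_t(b)\,h\big((K_t)_{ab}\big)\le\sum_{a\in A,\,b\notin A}w_t(a)w_t(b)\,h\big((K_{t-1})_{ab}\big).$$

Thus an update cannot add energy across a cut that the current task does not cross. The proof is in Appendix C. Solving several tasks together can require exactly such an increase.

**Example 1.** Consider the pair tasks $\{1,2\}$, $\{3,4\}$, $\{2,3\}$. Suppose the first two are solved on orthogonal lines. Lemma 2 with $A=\{1\}$ shows that the third model satisfies
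$$w_3(2)h(K_{12})+w_3(3)h(K_{13})+w_3(4)h(K_{14})\le w_3(2)h(-1).$$
The encoder that solves all three tasks has $K_{12}=K_{14}=-1$ and $K_{13}=1$. It violates this inequality, so no coefficient or weights can produce it.

We amplify this effect and remove the dependence on tie-breaking. Call the weights *balanced* if, for $t\ge4$, we have $k_{t3}=\dots=k_{t,t-1}=:\kappa_t$ and the ratio $(k_{t1}+k_{t2})/\kappa_t$ is nondecreasing in $t$. Uniform weights are balanced. So are the weights in all three examples of Wen et al., taking $\rho\ge1$ in their Example 2, as positivity for all $t$ requires.

**Theorem 2.** *Let all encoders be allowed, let $q$ be an odd prime, and let $T=q^3+2q^2+2$. There is a stream of $2q^2+2$ copies of one pre-training task followed by $q^3$ pair tasks, with the following properties.*

*(1) One encoder $K^*$ is optimal for all the pair tasks, and*
$$L_{\rm test}(K^*)\le L_{\rm test}(I)-0.09\,T+2T^{2/3}.$$

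*(2) For all balanced weights and all coefficients, every run satisfies*
$$L_{\rm test}(K_T)\ge L_{\rm test}(I)-T^{5/6}.$$

The identity matrix $I$ represents an orthonormal embedding, which requires no training. The learner obtains an $O(T^{-1/6})$ fraction of the available improvement over it, despite having solved the pre-training task exactly. The proof is in Appendix D.

### 5.2 Task-wise distillation

Now replace $B_{w_t}$ in (3) by $\sum_{j<t}k_{tj}B_{\mu_j}$. This draws each negative from the anchor's own task. It is the loss that the proof of Wen et al. actually manipulates.

**Proposition 1.** *Suppose $K^*\in\mathcal K$ minimizes $L_t$ for every $t>t_0$, where $t_0\ge1$. With task-wise distillation, uniform weights and any $0<\lambda_t\le t-1$, every run satisfies*
$$L_{\rm test}(K_T)\le L_{\rm test}(K^*)+2\sqrt{t_0T}.$$

The proof, in Appendix E, is a standard Bregman proximal argument. With $\lambda_t=1$, the excess over $K^*$ is $O(\sqrt T)$ on $\mathcal K_1$ and $O(T^{5/6})$ on the stream of Theorem 2. Under (3) with the same weights, it is $\Omega(T)$ on both for every schedule.

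## 6 Conclusion

For the objective analyzed by Wen et al., tuning coefficients and replay weights guarantees two tasks and no more. A linear gap to joint training persists with unrestricted encoders, and drawing negatives within tasks makes the gap sublinear in both examples.

These are worst-case results for the population objective with one negative. They do not cover the implemented CILA, which uses many negatives and applies both losses to current and buffered samples. We do not know whether the exponent $5/6$ is optimal, or whether Theorem 2 extends to arbitrary weights.

# Appendix

## A Proof of Lemma 1

We first isolate an elementary inequality.

**Lemma 3.** *Let $O$ be a nonempty finite set. For $i,j\in O$, let $k_i>0$, $z_i\in\mathbb R$ and $c_{ij}=c_{ji}\in[1,\frac32]$. Put*
$$g_{ij}=c_{ij}k_ik_j(z_i+z_j),\qquad\Gamma_j=\sum_{i\ne j}g_{ij}.$$
*Suppose $g_{jj}+2\Gamma_j\ge0$ whenever $z_j<0$. Then some $m\in O$ satisfies*
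$$\Xi_m:=2\sum_i\Gamma_i+2\Gamma_m-\sum_{i\ne m}g_{ii}\ge0.$$

*Proof.* Write $g(U,V)=\sum_{i\in U,\,j\in V,\,i\ne j}g_{ij}$. Let $P=\{j:z_j<0\}$ and $N=O\setminus P$. Put $k_P=\sum_{j\in P}k_j$ and $Z_P=\sum_{j\in P}k_j|z_j|$.

Summing the hypothesis over $P$ gives $\sum_{j\in P}g_{jj}+2g(P,P)+2g(P,N)\ge0$. Hence
$$g(P,P)+2g(P,N)\ge-\sum_{i,j\in P}g_{ij}\ge2k_PZ_P, \tag{5}$$
where the middle sum includes $i=j$. Since $g(P,P)\le0$, we get $g(P,N)\ge0$, with strict inequality if $P\neq\emptyset$. In either case $N$ is nonempty.

Choose $m\in N$ with the largest $k_m$. Put $R=N\setminus\{m\}$ and $Z_R=\sum_{i\in R}k_iz_i$. Then
$$g(m,R)\ge k_mZ_R,\qquad g(N,N)\ge2k_mZ_R,\qquad\sum_{i\ne m}g_{ii}\le\sum_{i\in R}g_{ii}\le3k_mZ_R.$$
We have $\sum_i\Gamma_i=g(P,P)+2g(P,N)+g(N,N)$ and $\Gamma_m=g(m,R)+g(m,P)$. Together with (5), this gives
$$\Xi_m\ge4k_PZ_P+3k_mZ_R+2g(m,P).$$

If $k_m\le k_P$, then $z_m\ge0$ gives
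$$g(m,P)\ge-\tfrac32k_mZ_P\ge-\tfrac32k_PZ_P.$$
If $k_m>k_P$, then
$$g(m,P)=g(P,N)-g(P,R)\ge-\tfrac32k_PZ_R\ge-\tfrac32k_mZ_R.$$
In both cases $\Xi_m\ge0$. ∎

**The instance is compatible.** The map $s\mapsto G^s$ is affine, and the vertices of $\mathcal S$ are the indicators $\mathbf 1_S$ with $|S|\le2$. Take orthonormal vectors $u,v,e_i,e_i'$. The matrix $G^{\mathbf 1_S}$ is realized by $f(1^+)=e_1$, $f(1^-)=e_1'$ and, for $i\ge2$,
$$f(i^\pm)=\begin{cases}\frac12u+\frac{\sqrt3}2e_i,&i\notin S,\\[2pt] \frac{\sigma_i}2v+\frac1{\sqrt2}e_i'\pm\frac12e_i,&i\in S.\end{cases}$$
Here the signs $\sigma_i\in\{\pm1\}$ are opposite when $|S|=2$. The matrix $G^*$ is realized by $f(1^\pm)=e_1$ and $f(i^\pm)=\frac{\sqrt3}2u\pm\frac12e_i$. Since $J$ is also a Gram matrix, $\mathcal K_\delta$ is an encoder class.

For $i\ge2$, every member of $\mathcal K_\delta$ has $K_{i^+i^-}\ge1-\delta/2$, with equality for $K^*$. As $\phi$ is strictly increasing, the instance is compatible.

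**The derivative of the objective.** Let $K_{t-1}=K^{s'}$, let $F$ be the objective in (3), and let $K^s$ minimize $F$ over $\mathcal F$. Put $O=\{2,\dots,t-1\}$, $k_i=k_{ti}$ and $z=s'-s$. For $i,j\in O$, including $i=j$, define
$$g_{ij}=\frac{24}{\delta}k_ik_j\Big[\psi(K^s_{i^+j^-})-\psi(K^{s'}_{i^+j^-})\Big].$$
The two arguments of $\psi$ differ by $\delta(z_i+z_j)/4$. They lie in $[-\frac14,1]$, where $\frac16\le\phi''\le\frac14$. By the mean value theorem, $g_{ij}$ has the form required in Lemma 3.

The matrices $K^s$ and $K^{s'}$ agree on all entries involving task $1$, so those entries contribute nothing to the derivative of $F$ at $K^s$. Each class of task $i\in O$ has weight $k_i/2$. Thus, along any difference $V$ of two members of $\mathcal K_\delta$, the derivative is
$$DF[V]=\tfrac12\psi(K^s_{t^+t^-})V_{t^+t^-}+\frac{\lambda_t\delta}{24}\Big[\tfrac12\sum_{i\in O}g_{ii}V_{i^+i^-}+\sum_{\substack{i,j\in O\\ i\ne j}}g_{ij}V_{i^+j^-}\Big]. \tag{6}$$

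If $j\in O$ and $z_j<0$, then $s_j>0$, so $s_j$ can be decreased within $\mathcal S$. By (6), the derivative in that direction is $\frac{\lambda_t\delta^2}{96}(g_{jj}+2\Gamma_j)$. It is nonnegative by optimality. This is the hypothesis of Lemma 3.

**Moving toward $K^*$ does not help.** For $t\ge3$, take $m$ from Lemma 3, and put $S=\{m,t\}$ and $V=K^*-K^{\mathbf 1_S}$. The relevant entries of $V$ are:

- $V_{t^+t^-}=V_{m^+m^-}=0$;
- $V_{i^+i^-}=-\delta/2$ for $i\in O\setminus\{m\}$;
- for distinct $i,j\in O$, $V_{i^+j^-}$ is $3\delta/4$ if $m\in\{i,j\}$ and $\delta/2$ otherwise.

Hence $DF[V]=\frac{\lambda_t\delta^2}{96}\,\Xi_m\ge0$. For $t=2$, take $S=\{2\}$, which gives $DF[V]=0$.

Optimality over $\mathcal F$ gives $DF[K-K^s]\ge0$ for all $K\in\mathcal F$. Therefore
$$DF[K^*-K^s]=DF[V]+DF[K^{\mathbf 1_S}-K^s]\ge0.$$
By convexity, $K^s$ minimizes $F$ over all of $\mathcal K_\delta$.

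Finally, $F$ is a sum of convex functions of single entries. The function of the entry $(1^+,1^-)$ is strictly convex, because $\lambda_tk_{t1}>0$. So all minimizers share this entry. At $(1-y)K+yK^*$ with $K\in\mathcal F$, the entry equals $1-\delta+\delta y$. Every minimizer therefore has $y=0$. ∎

## B Proof of Theorem 1

**Upper bound.** The loss $L_1$ is strictly increasing in the entry $(1^+,1^-)$, so $K_1\in\mathcal F$. By Lemma 1 and induction, $K_T=K^s$ for some $s\in\mathcal S$.

Since $\ell'(0)=-\frac12$ and $0\le\ell''\le\frac14$, we have
$$\frac v2-\frac{v^2}8\le\ell(0)-\ell(v)\le\frac v2.$$
A pair task with similarity $1-v$ has loss $\log2-\frac12(\ell(0)-\ell(v))$. Therefore
$$\sum_{t\ge2}\big(\log2-L_t(K_T)\big)\le\sum_{t\ge2}\frac{\delta s_t}8\le\frac\delta4,$$
while for each $t\ge2$,
$$\log2-L_t(K^*)\ge\frac\delta8\Big(1-\frac\delta8\Big).$$
Dividing gives the bound on $\operatorname{Ret}(K_T)$. Also $\log2-L_1(K_T)\le\delta/4$ and $L_1(K^*)=\log2$. Setting $\delta=1$ gives the two test-loss bounds.

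**Lower bound.** For small $\xi>0$, take $\lambda_{T-1}=\xi$, $\lambda_T=1$ and $k_{T,T-1}=1-\xi$. Choose the other parameters arbitrarily.

By (1), $B\le\frac12$. Comparing $K_{T-1}$ with $K^*$ in (3) gives $L_{T-1}(K_{T-1})\le L_{T-1}(K^*)+\xi/2$. Since $\psi\ge\frac1{10}$ and $K^*$ is optimal for task $T-1$, their similarities on that task differ by $O(\xi)$.

By (4),
$$(1-\xi)^2B_{\mu_{T-1}}\le B_{w_T}\le B_{\mu_{T-1}}+\xi.$$
Comparing $K_T$ with $K^*$ in (3) therefore gives
$$\big[L_T(K_T)-L_T(K^*)\big]+(1-\xi)^2B_{\mu_{T-1}}(K_T,K_{T-1})\le B_{w_T}(K^*,K_{T-1})=O(\xi).$$
Both terms on the left are nonnegative. By (1), $K_T$ is within $O(\sqrt\xi)$ of the optimal loss on tasks $T-1$ and $T$, uniformly over runs. These two terms of $\operatorname{Ret}(K_T)$ tend to $1$ as $\xi\to0$, and the others are nonnegative.

Letting $\delta\to0$ in the upper bound now gives the value $2$. ∎

## C Proof of Lemma 2

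Let $\widetilde K$ be $K_t$ with all entries between $A$ and its complement set to zero. It is block diagonal, with positive semidefinite blocks and unit diagonal, so it is feasible. The loss $L_t$ is constant on the segment from $K_t$ to $\widetilde K$. First-order optimality in (3) thus gives
$$\sum_{a\in A,\,b\notin A}w_t(a)w_t(b)\Big[\psi\big((K_t)_{ab}\big)-\psi\big((K_{t-1})_{ab}\big)\Big]\big(0-(K_t)_{ab}\big)\ge0.$$
Apply (2) with $y=0$ to each term, and use $B\ge0$. ∎

## D Proof of Theorem 2

**The stream.** The classes form two copies $X,Y$ of $\mathbb F_q^2$, so there are $n=2q^2$ of them. The first $t_0=n+2$ tasks are uniform on all classes. Then come $q$ rounds, indexed by $r\in\mathbb F_q$. Round $r$ presents, in any order, the $q^2$ pair tasks that join $a\in X$ to $a+(r,r^2)\in Y$. Each round is a perfect matching of the classes.

Let $K^*$ send $X$ to a unit vector and $Y$ to its negative. It is optimal on every pair task, where it beats $I$ by $\frac12(\ell(1)-\ell(2))>0.09$. On each pre-training task it is worse than $I$ by at most $\log2<0.7$. Since $0.79\,t_0\le2q^2\le2T^{2/3}$, part (1) follows.

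**Pre-training.** Every Gram matrix satisfies $\sum_{a\ne b}K_{ab}\ge-n$. The function $\phi$ is increasing and strictly convex. By Jensen's inequality, the pre-training loss has a unique minimizer, the simplex with off-diagonal entries $-1/(n-1)$. Staying at this minimizer makes the distillation term zero, so by induction it equals $K_1,\dots,K_{t_0}$.

Define the total energy $E(K)=\sum_{a\ne b}h(K_{ab})$. Then
$$E(K_{t_0})\le\frac{n}{8(n-1)}\le\frac14.$$

**The class weights.** For $t>t_0$, put
$$d_t=\frac2n\Big(n+\frac{k_{t1}+k_{t2}}{\kappa_t}\Big)+\#\{\text{rounds completed before step }t\},\qquad\theta_t=\frac1{d_t}.$$
Because the weights are balanced, $d_t\ge2$ is nondecreasing, and it increases by at least $1$ between rounds. At step $t$, a class has weight $\kappa_t(d_t+1)/2$ if its pair was presented earlier in the current round. Otherwise it has weight $\kappa_td_t/2$. Up to a common factor, these weights are $1+\theta_t$ and $1$.

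**Energy growth in one round.** Fix a round. Let $\theta$ and $\bar\theta$ be its first and last values of $\theta_t$. Let $A,A'$ range over the pairs of its matching. Give a pair the weight $\omega_A=1$ while it is waiting and $\omega_A=1+\theta_t$ once it has been presented. For the current matrix $K$, define
$$H_{AA'}=\sum_{a\in A,\,b\in A'}h(K_{ab}),\qquad R_A=\sum_{A'\ne A}\omega_{A'}H_{AA'},$$
$$\Phi=\sum_{A\text{ presented}}R_A+\frac1{1-\theta}\sum_{A\text{ waiting}}R_A.$$
Step $t$ consists of three operations, none of which increases $\Phi$.

1. The weights of presented pairs change from $1+\theta_{t-1}$ to $1+\theta_t$. Since $\theta_t\le\theta_{t-1}$, no $R_A$ increases. At the first step of the round there is nothing to change.
2. The matrix changes from $K_{t-1}$ to $K_t$. Every pair $A$ either equals the current task or is disjoint from it, and its two classes have equal weight. By Lemma 2, no $R_A$ increases.
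3. The current pair $A$ becomes presented. This leaves $R_A$ unchanged and lowers its coefficient in $\Phi$ by $\theta/(1-\theta)$. The other $R_{A'}$ increase in total by $\theta_t\sum_{A'\ne A}H_{AA'}\le\theta R_A$, and their coefficients are at most $1/(1-\theta)$.

The entries inside the matched pairs contribute at most $n/8$ to $E$. Comparing $\Phi$ at the two ends of the round gives
$$(1+\bar\theta)\Big(E_{\rm end}-\frac n8\Big)\le\frac{E_{\rm start}}{1-\theta}. \tag{7}$$

The first value $\theta^+$ of the next round satisfies $1/\theta^+\ge1/\bar\theta+1$. Equivalently, $1/(1-\theta^+)\le1+\bar\theta$, so the inequalities (7) telescope over the $q$ rounds. Using $\theta_t\le\frac12$, we obtain
$$E(K_T)\le2E(K_{t_0})+q\cdot\frac{3n}{16}\le\frac12+\frac38q^3\le\frac{q^3}2.$$
Since $h(z)\ge z^2/20$ and $E$ counts each pair twice, $\sum_{a\in X,b\in Y}(K_T)_{ab}^2\le5q^3$. By Cauchy–Schwarz,
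$$\Big|\sum_{a\in X,\,b\in Y}(K_T)_{ab}\Big|\le\sqrt5\,q^{7/2}. \tag{8}$$

**From energy to test loss.** Let $M$ be the $X\times Y$ indicator matrix of the pair tasks. It is a convolution on $\mathbb F_q^2$, so the characters diagonalize it. Its eigenvalues are
$$\sum_{r\in\mathbb F_q}e^{2\pi\mathrm i(\alpha r+\beta r^2)/q},\qquad(\alpha,\beta)\in\mathbb F_q^2.$$
This sum equals $q$ at $(0,0)$, and it vanishes if $\beta=0\ne\alpha$. If $\beta\neq0$, it is a quadratic Gauss sum of modulus $\sqrt q$. Hence $\|M-J/q\|_{\rm op}=\sqrt q$.

Let $U_X$ and $U_Y$ have the final embeddings of $X$ and $Y$ as their rows. Each has Frobenius norm $q$, so
$$\big|\operatorname{tr}\big(U_X^\top(M-J/q)U_Y\big)\big|\le q^{5/2}.$$
Combining this with (8),
$$\Big|\sum_{a\in X,\,b\in Y}M_{ab}(K_T)_{ab}\Big|\le(1+\sqrt5)\,q^{5/2}\le4q^{5/2}.$$

Finally, $\phi(z)\ge\phi(0)+\psi(0)z$ and $0<\psi(0)<0.27$. Therefore
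$$
\begin{aligned}
L_{\rm test}(K_T)-L_{\rm test}(I)&\ge\psi(0)\Big[\frac12\sum_{a\in X,\,b\in Y}M_{ab}(K_T)_{ab}+\frac{t_0}{n^2}\sum_{a\ne b}(K_T)_{ab}\Big]\\
&\ge-0.27\,(2q^{5/2}+2)\ \ge\ -q^{5/2}\ \ge\ -T^{5/6}.
\end{aligned}
$$
This proves part (2). ∎

## E Proof of Proposition 1

Note that $B_{\mu_j}$ is the Bregman divergence of $L_j$. Put $\Psi_t=\sum_{j\le t}B_{\mu_j}(K^*,K_t)$. For $t>t_0$, first-order optimality in the direction of $K^*$, together with (2), gives
$$\sum_{j<t}B_{\mu_j}(K^*,K_t)+\frac{t-1}{\lambda_t}\langle\nabla L_t(K_t),K_t-K^*\rangle\le\Psi_{t-1}.$$
Since $K^*$ minimizes $L_t$,
$$\langle\nabla L_t(K_t),K_t-K^*\rangle=B_{\mu_t}(K^*,K_t)+L_t(K_t)-L_t(K^*)\ge B_{\mu_t}(K^*,K_t)\ge0.$$
As $(t-1)/\lambda_t\ge1$, we get $\Psi_t\le\Psi_{t-1}$. Thus $\Psi_T\le\Psi_{t_0}\le t_0/2$. By (1) and Cauchy–Schwarz,
$$L_{\rm test}(K_T)-L_{\rm test}(K^*)\le\frac12\sum_{j=1}^T\sum_{a,b}\mu_j(a)\mu_j(b)\,\big|(K_T-K^*)_{ab}\big|\le\frac12\sqrt{20\,T\,\Psi_T}\le2\sqrt{t_0T}.\qquad∎$$
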